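# Unmodified Line Search SQP for Equality-Constrained Optimization: A Sharp Backtracking Threshold for Unified Global and Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical sequential quadratic programming (SQP) method with Armijo backtracking on the $\ell_1$ merit function. Because of the Maratos effect, theorems that join global and superlinear convergence alter this method or restrict the problem. A recent theorem of Berahas, Bollapragada and Shi adds curvature terms to the Armijo condition. We obtain its conclusion, R-superlinear convergence from any starting point, with no modification and without its error bound assumption. It suffices that the backtracking factor be at least $(2-\sigma)/(2-\eta\sigma)$, where $\eta<1/2$ is the Armijo constant and $\sigma$ is the constant in the merit parameter update. This threshold is exact: every smaller factor, including the customary $1/2$, can give linear convergence. With exact derivatives the rate is multistep quadratic, with a number of steps of optimal order. Changing only the first trial step size makes it Q-quadratic. The analysis also covers finite-sum and expectation objectives.

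## 1 Introduction

The subject of this paper is the classical line search SQP method for
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$, are of class $C^2$. The method computes a Newton step for the optimality conditions. It then tries the step sizes $1,\nu,\nu^2,\dots$ until the $\ell_1$ merit function satisfies the Armijo condition.

We ask whether it has the "two-phase" behavior of Newton's method, that is, convergence from remote starting points followed by a superlinear rate. The Maratos effect is commonly taken to rule this out. We show that, under standard assumptions, R-superlinear convergence is guaranteed if and only if
$$\nu\ \ge\ \nu_*:=\frac{2-\sigma}{2-\eta\sigma}. \tag{1.2}$$
Here $\eta\in(0,\frac12)$ and $\sigma\in(0,1)$ are the usual parameters of the Armijo condition and the merit parameter update. The threshold involves no problem data and always lies in $(\frac12,1)$. For $\eta=10^{-4}$, one may take $(\sigma,\nu)=(0.5,0.8)$ or $(0.9,0.6)$.

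We also allow the objective to be estimated by sampling when it has one of the forms
$$f(x)=\mathbb E[F(x,\omega)], \tag{1.3}$$
$$f(x)=\frac1N\sum_{i=1}^N F(x,\omega_i). \tag{1.4}$$
The constraints are always evaluated exactly.

### 1.1 Background and Related Work

Global convergence of line search SQP goes back to Han [10]; see also [13, Chapter 18]. Maratos [11] observed that the $\ell_1$ merit function can reject the unit step arbitrarily close to a regular solution, and gave a curvature condition that excludes this. Two-phase results without such a condition use another merit function [4, 16, 17], correction steps [5, 9, 12], or nonmonotone acceptance rules [6, 15]. The recent method of Dimou and O'Neill [8], which has worst-case complexity bounds and local quadratic convergence, also uses correction steps. For trust region methods in nonsmooth optimization, Yuan [18] showed that convergence can indeed be only linear.

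The closest work is that of Berahas, Bollapragada and Shi [1]. They retain the subproblem, merit function and merit parameter update of the classical method, and change the Armijo condition when the step is shorter than an adaptive threshold. Their main result [1, Theorem 6.5] gives R-superlinear convergence from any starting point for (1.1) and (1.4). It assumes an error bound relative to a fixed stationary point at all iterates with a short step [1, Assumption 5.1]. For (1.3) they prove only a local result.

We know of no earlier two-phase theorem for the unmodified method on general nonlinear constraints.

### 1.2 Summary of Contributions

- Under (1.2), the classical method converges R-superlinearly to a strict local minimizer (Theorem 6.3). This removes both the modified line search and the error bound from [1, Theorem 6.5].
- The theorem allows Hessian approximations that satisfy a Dennis–Moré condition [7], and it holds almost surely for the expectation problem (1.3).
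- With exact derivatives, a unit step eventually occurs in every $T$ consecutive iterations, and convergence is $T$-step Q-quadratic. The number $T$ is explicit and linear in a curvature ratio $K$.
- If some combination of the constraint Hessians is definite, all late steps are unit steps. For arbitrary constraints, a small change to the first trial step size gives Q-quadratic convergence under the same monotone Armijo condition (Theorem 7.1).
- The threshold (1.2) cannot be lowered, and the linear dependence of $T$ on $K$ cannot be improved (Theorems 8.1 and 8.2).

### 1.3 Paper Organization

Section 2 reviews remedies for the Maratos effect and explains our approach. Sections 3 and 4 give the assumptions and the method. Section 5 proves convergence of the iterates, and Section 6 proves the main theorem. One-step rates follow in Section 7, sharpness in Section 8, and closing comments in Section 9.

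### 1.4 Notation

Write $g=\nabla f$, $H=\nabla^2f$ and $J=\nabla c^T$, and let $c^i$ be the $i$th constraint. With $w=(x,y)$, the Lagrangian is $\mathcal L(w)=f(x)+y^Tc(x)$. Thus $\nabla\mathcal L=(g+J^Ty,\,c)$, and we set $W=\nabla^2_{xx}\mathcal L$. A subscript $k$ or a star denotes evaluation at $w_k$ or $w^*$, and bars denote estimates. Unlabeled norms are Euclidean. Constants $C$, and those in $O(\cdot)$, may depend on the problem and the run but not on $k$.

A nonnegative sequence converges to zero *R-superlinearly* if it is bounded by a positive sequence $\pi_k$ with $\pi_{k+1}/\pi_k\to0$. Its *R-order* is the supremum of the $r\ge1$ for which it is $O(\vartheta^{r^k})$ for some $\vartheta\in(0,1)$.

## 2 The Maratos Effect in Deterministic SQP Methods

An SQP step $d$ satisfies the linearized constraints, but it creates a violation of order $\|d\|^2$. At a nearly feasible point this can outweigh the predicted reduction. Existing remedies fall into three groups.

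**Other Merit Functions.** Merit functions based on the Lagrangian account for constraint curvature through a multiplier estimate [4, 16, 17].

**Correction Steps.** A second subproblem cancels the quadratic part of the new violation [5, 8, 9, 12]. Corrections are needed only near the feasible set, a fact used in [5, 8].

**Weaker Acceptance Rules.** Watchdog and nonmonotone searches tolerate temporary increases [6, 15]. The rule of [1] adds $\frac12\alpha^2\big(\tau d^THd+\sum_i|d^T\nabla^2c^i d|\big)$ to the right side of the Armijo condition, where $\tau$ is the merit parameter.

We instead examine what happens *after* a rejection. Informally, the unit step can be rejected only while $z=c/\|d\|^2$ is bounded. Near a solution, a step of size $\alpha<1$ multiplies the Newton step by about $1-\alpha$. It changes $c$ to about $(1-\alpha)c+\alpha^2\|d\|^2q$, where $q$ measures constraint curvature along $d$. Hence
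$$z\ \mapsto\ (1+a)z+a^2q,\qquad a=\frac{\alpha}{1-\alpha}. \tag{2.1}$$
This map is expanding, with a repelling fixed point at $-aq$. Rejections can persist only if the chosen step sizes keep $z$ balanced among these fixed points. Lemma 6.1 shows that backtracking cannot do so when (1.2) holds.

## 3 General Assumptions and Preliminaries

Our smoothness assumption is contained in [1, Assumption 3.1].

**Assumption 3.1.** An open convex set $\mathcal X$ contains all iterates $x_k$ and all points $x_k+d_k$. On $\mathcal X$, the functions $f$ and $c$ and their first and second derivatives are bounded, and the second derivatives are Lipschitz continuous. The singular values of $J_k$ are bounded away from zero uniformly in $k$.

The next assumption is used only for (1.3).

**Assumption 3.2.** Each $F(\cdot,\omega)$ is of class $C^2$. Its value, gradient and Hessian are unbiased estimates of $f$, $g$ and $H$, with variances bounded uniformly on $\mathcal X$.

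We record two elementary facts.

**Lemma 3.3.**

(a) *Suppose Assumption 3.1 holds. If the symmetric matrices $B_k$ are bounded and uniformly positive definite on $\operatorname{Null}(J_k)$, then the matrices $\begin{bmatrix}B_k&J_k^T\\J_k&0\end{bmatrix}$ have uniformly bounded inverses.*

(b) *A nonnegative sequence $b_k$ that is $O(r^k)$ for every $r\in(0,1)$ converges to zero R-superlinearly.*

*Proof.* (a) Consider a linear system with this matrix. Its second block bounds the primal component in $\operatorname{Range}(J_k^T)$. The projection of its first block onto $\operatorname{Null}(J_k)$ then bounds the other primal component. Finally, the first block bounds the dual part.

(b) Let $\pi_k=\inf_{0<r<1}r^k\sup_j(b_j+1/j!)\,r^{-j}$. Then $\pi_k>b_k$, and $\log\pi_k$ is concave in $k$, so $\pi_{k+1}/\pi_k$ is nonincreasing. Its limit is zero because $\pi_k=O(r^k)$ for every $r\in(0,1)$. ∎

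## 4 The Classical Line Search SQP Method

Iteration $k$ uses a function estimate $\bar f_k(\cdot)$, a gradient estimate $\bar g_k$, a symmetric Hessian estimate $\bar H_k$, and a noise allowance $\epsilon_{A_k}\ge0$. We call the iteration *exact* if $\bar f_k=f$, $\bar g_k=g_k$, $\bar H_k=H_k$ and $\epsilon_{A_k}=0$.

**Algorithm 1 (Classical Line Search SQP).** Choose $x_0$, $y_0$, $\tau_{-1}>0$, $\eta\in(0,\frac12)$ and $\nu,\sigma,\epsilon_\tau\in(0,1)$. For $k=0,1,\dots$:

1. With $\bar W_k=\bar H_k+\sum_iy_{k,i}\nabla^2c^i(x_k)$, solve
$$\begin{bmatrix}\bar W_k&J_k^T\\J_k&0\end{bmatrix}\begin{bmatrix}d_k\\ \delta_k\end{bmatrix}=-\begin{bmatrix}\bar g_k+J_k^Ty_k\\c_k\end{bmatrix}. \tag{4.1}$$
2. With $D_k=\bar g_k^Td_k+\max\{d_k^T\bar W_kd_k,0\}$, set
$$\tau_k=\begin{cases}\tau_{k-1}&\text{if }\tau_{k-1}D_k\le(1-\sigma)\|c_k\|_1,\\ (1-\epsilon_\tau)(1-\sigma)\|c_k\|_1/D_k&\text{otherwise.}\end{cases} \tag{4.2}$$
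3. Let $\bar\phi_k=\tau_k\bar f_k+\|c\|_1$ and $\Delta l_k=-\tau_k\bar g_k^Td_k+\|c_k\|_1$. Take as $\alpha_k$ the first $\alpha\in\{1,\nu,\nu^2,\dots\}$ with
$$\bar\phi_k(x_k+\alpha d_k)\le\bar\phi_k(x_k)-\eta\alpha\Delta l_k+\epsilon_{A_k}. \tag{4.3}$$
4. Set $x_{k+1}=x_k+\alpha_kd_k$ and $y_{k+1}=y_k+\delta_k$.

This is Algorithm 1 of [1] with the modified condition deleted. In an exact iteration, (4.3) is the ordinary monotone Armijo condition. We call an iteration *damped* if its first trial step size is rejected.

As in [1, Assumptions 4.1 and 4.4], the subproblems are required to be uniformly convex.

**Assumption 4.1.** The matrices $\bar W_k$ are bounded, and there is $\zeta>0$ such that $u^T\bar W_ku\ge\zeta\|u\|^2$ for all $k$ and all $u\in\operatorname{Null}(J_k)$.

By (4.1), the pair $(d_k,y_{k+1})$ solves the same system with right side $-(\bar g_k,c_k)$. Lemma 3.3(a) therefore gives
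$$\|d_k\|+\|y_{k+1}\|\le C(1+\epsilon_{g_k}),\qquad \epsilon_{g_k}:=\|\bar g_k-g_k\|. \tag{4.4}$$

### 4.1 The Stochastic Setting

The allowance $\epsilon_{A_k}$ compensates for noise, as in [1, 14]. We take $\bar f_k$ continuous, and we take $\epsilon_{A_k}>0$ unless $\bar f_k=f$ and $\bar g_k=g_k$. Backtracking then terminates, either by continuity or by the usual descent argument.

**Assumption 4.2.**

(i) The sequences $\epsilon_{g_k}$ and $\epsilon_{A_k}$ are summable.

(ii) For each fixed $\alpha\in\{1,\nu,\nu^2,\dots\}$ and all sufficiently large $k$,
$$\tau_k\Big(|(\bar f_k-f)(x_k+\alpha d_k)|+|(\bar f_k-f)(x_k)|+\epsilon_{g_k}\|d_k\|\Big)\le\epsilon_{A_k}.$$

(iii) There are $\epsilon_{H_k}\to0$ with $\|(\bar H_k-H_k)d_k\|\le\epsilon_{H_k}\|d_k\|$. For large $k$, $u^TW_ku\ge\frac\zeta2\|u\|^2$ on $\operatorname{Null}(J_k)$.

Under Assumption 4.1, both parts of (iii) follow from $\|\bar H_k-H_k\|\to0$. In particular, Assumption 4.2 holds whenever all late iterations are exact.

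This covers the finite-sum setting of [1, Theorem 6.5]. Sample sizes are integers, so the sampling conditions of that theorem force full samples, and a zero allowance, from some iteration on.

For (1.3), we use the faster-than-geometric growth of gradient samples from [3].

**Lemma 4.3.** *Consider (1.3). Suppose Assumption 3.2 holds, and Assumptions 3.1 and 4.1 hold almost surely with a deterministic set $\mathcal X$. Let $\bar f_k$, $\bar g_k$ and $\bar H_k$ be averages over fresh independent samples of deterministic sizes $N_k^f$, $N_k^g$ and $N_k^H$. Let $\epsilon_{A_k}>0$ be deterministic and summable, and suppose*
$$\sum_k\frac1{\epsilon_{A_k}^2}\Big(\frac1{N_k^f}+\frac1{N_k^g}\Big)<\infty,\qquad\sum_k\frac1{N_k^H}<\infty,\qquad (N_k^g)^{1/k}\to\infty.$$
*Then, almost surely, Assumption 4.2 holds and $\epsilon_{g_k}^{1/k}\to0$.*

*Proof.* Suppose $\mathbb E[X_k^2]\le C/N_k$ and $\sum_k1/(N_kt_k^2)<\infty$. Then $\sum_k(X_k/t_k)^2$ has finite mean, so $X_k=o(t_k)$ almost surely.

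Apply this with $t_k=\epsilon_{A_k}$ to the gradient errors, and to the function errors at $x_k$ and at $x_k+\nu^id_k$ for each $i$. These points are independent of the sample that defines $\bar f_k$. Apply it also with $t_k=1$ to the Hessian errors, and with $t_k=j^{-k}$, $j=2,3,\dots$, to the gradient errors. The claims follow from (4.4) and $\tau_k\le\tau_{-1}$. ∎

## 5 Preliminary Convergence Guarantees

Throughout Sections 5–7, Assumptions 3.1, 4.1 and 4.2 are in force. The results of this section hold for every $\nu\in(0,1)$. The first follows the standard global analysis [1, 2, 10].

**Lemma 5.1.** *We have $d_k\to0$. There are positive constants $\tau$, $\underline\alpha$ and $Z$ such that the following hold for all large $k$.*

(a) *$\tau_k=\tau$ and $\alpha_k\ge\underline\alpha$.*

(b) *With $p_k(z)=\|z\|_1-\tau y_{k+1}^Tz$,*
$$p_k(c_k)\ge\sigma\|c_k\|_1,\qquad \Delta l_k=\tau d_k^T\bar W_kd_k+p_k(c_k).$$

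(c) *With $\phi=\tau f+\|c\|_1$, every rejected trial step size $\beta$ satisfies*
$$\Theta_k(\beta):=\phi(x_k+\beta d_k)-\phi(x_k)+\beta\tau(\bar g_k-g_k)^Td_k>-\eta\beta\Delta l_k.$$

(d) *If iteration $k$ is damped, then $\|c_k\|_1<Z\|d_k\|^2$. In particular, $d_k\ne0$.*

*Proof.* By (4.4), $d_k$ and $y_k$ are bounded. The component of $d_k$ in $\operatorname{Range}(J_k^T)$ is $O(\|c_k\|_1)$, so Assumption 4.1 gives
$$d_k^T\bar W_kd_k\ge\zeta\|d_k\|^2-C\|c_k\|_1. \tag{5.1}$$
By (4.1), $\bar g_k^Td_k+d_k^T\bar W_kd_k=y_{k+1}^Tc_k$. Consequently,
$$y_{k+1}^Tc_k\le D_k=y_{k+1}^Tc_k+\max\{-d_k^T\bar W_kd_k,0\}\le C\|c_k\|_1.$$
Thus (4.2) keeps $\tau_k$ positive and reduces it only when $\tau_{k-1}>(1-\sigma)/C$. Each reduction multiplies it by less than $1-\epsilon_\tau$, so $\tau_k$ is eventually a constant $\tau>0$.

The update ensures $\tau_kD_k\le(1-\sigma)\|c_k\|_1$, and (b) follows. With (5.1), it also gives a constant $\kappa>0$ such that, for large $k$,
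$$\Delta l_k\ge\tau\max\{d_k^T\bar W_kd_k,0\}+\sigma\|c_k\|_1\ge\kappa\big(\|d_k\|^2+\|c_k\|_1\big). \tag{5.2}$$

Fix $\beta\in\{1,\nu,\dots\}$. For large $k$, Assumption 4.2(ii) shows that rejection of $\beta$ implies the inequality in (c). Taylor's theorem and $J_kd_k=-c_k$ give $\Theta_k(\beta)\le-\beta\Delta l_k+C\beta^2\|d_k\|^2$. By (5.2), rejection therefore implies
$$\|d_k\|^2+\|c_k\|_1<Z\beta\|d_k\|^2,\qquad Z:=\frac C{(1-\eta)\kappa}.$$
A fixed power $\underline\alpha\le1/Z$ of $\nu$ is thus never rejected for large $k$. Only finitely many trial values remain, and (a), (c) and (d) follow.

Finally, (4.3) and Assumption 4.2(ii) give $\phi(x_{k+1})\le\phi(x_k)-\eta\underline\alpha\kappa\|d_k\|^2+2\epsilon_{A_k}$ for large $k$. Summing shows that $d_k\to0$. ∎

The next lemma compares consecutive steps and takes the place of an error bound assumption. Let $s_k=\|d_k\|+\|\delta_k\|$.

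**Lemma 5.2.** *There is a constant $C$ such that, with*
$$\rho_k=C(s_k+\epsilon_{H_k}+\epsilon_{H_{k+1}}),\qquad e_k=C(\epsilon_{g_k}+\epsilon_{g_{k+1}}),$$
*all large $k$ satisfy*
$$\|d_{k+1}-(1-\alpha_k)d_k\|+\|\delta_{k+1}\|\le\rho_k\|d_k\|+e_k. \tag{5.3}$$
*Moreover, $\rho_k\to0$ and $w_k\to w^*$, where $\nabla\mathcal L(w^*)=0$, $J^*$ has full row rank, and $W^*$ is positive definite on $\operatorname{Null}(J^*)$.*

*Proof.* Let $M_k=\nabla^2\mathcal L(w_k)$. For large $k$, the inverses $M_k^{-1}$ are bounded by Assumption 4.2(iii) and Lemma 3.3(a). From (4.1),
$$M_k(d_k,\delta_k)=-\nabla\mathcal L(w_k)+r_k,\qquad\|r_k\|\le\epsilon_{g_k}+\epsilon_{H_k}\|d_k\|. \tag{5.4}$$
Since $\nabla\mathcal L$ is affine in $y$, this reads $\nabla\mathcal L(x_k,y_{k+1})=-M_k(d_k,0)+r_k$. Taylor's theorem in $x$ and the bound $\|M_{k+1}-M_k\|=O(s_k)$ then give
$$\nabla\mathcal L(w_{k+1})=-(1-\alpha_k)M_{k+1}(d_k,0)+r_k+O(s_k\|d_k\|).$$
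Substituting in (5.4) at index $k+1$ yields
$$M_{k+1}\big(d_{k+1}-(1-\alpha_k)d_k,\ \delta_{k+1}\big)=r_{k+1}-r_k+O(s_k\|d_k\|).$$
The norm $\|d_{k+1}\|$ is at most $\|d_k\|$ plus the left side of (5.3). Since $\epsilon_{H_{k+1}}\to0$, the term $\epsilon_{H_{k+1}}\|d_{k+1}\|$ can be absorbed, which proves (5.3).

The sequence $\rho_k$ is bounded and $d_k\to0$, so (5.3) gives $\delta_k\to0$. Hence $\rho_k\to0$, and for large $k$,
$$s_{k+1}\le(1-\alpha_k+\rho_k)\|d_k\|+e_k\le(1-\underline\alpha/2)s_k+e_k. \tag{5.5}$$
Since $e_k$ is summable, so is $s_k$, and $w_k$ converges. The properties of the limit follow from (5.4) and Assumptions 3.1 and 4.2(iii). ∎

## 6 Convergence Analysis of the Classical Line Search SQP Method

We first bound the number of consecutive rejections in the limiting model (2.1). In the following lemma, $\beta_j$ plays the role of the last rejected step size and $\nu\beta_j$ that of the accepted one.

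**Lemma 6.1.** *Suppose (1.2) holds. Let $\lambda,q\in\mathbb R^m$, $h>0$, $\ell\ge1$ and $p(z)=\|z\|_1-\lambda^Tz$. For $0\le j<\ell$, let $z_j\in\mathbb R^m$, $\beta_j\in\{1,\nu,\nu^2,\dots\}$ and $a_j=\nu\beta_j/(1-\nu\beta_j)$. Suppose that*
$$p(z_j)\ge\sigma\|z_j\|_1, \tag{6.1}$$
$$p\big((1-\beta_j)z_j+\beta_j^2q\big)\ge(1-\eta\beta_j)p(z_j)+(1-2\eta)\beta_jh, \tag{6.2}$$
*and, for $j<\ell-1$,*
$$z_{j+1}=(1+a_j)z_j+a_j^2q. \tag{6.3}$$
*Then $p(q)>0$ and*
$$\ell\le\frac{9\,p(q)}{(1-\nu)(1-2\eta)h}.$$

*Proof.* We have $p(z)=\max_{\xi\in\Xi}\xi^Tz$ with $\Xi=[-1,1]^m-\lambda$. Let $\xi_j\in\Xi$ attain the maximum on the left of (6.2), and put $\mu=(1-2\eta)h$.

*Step 1: normalization.* Using $\xi_j^Tz_j\le p(z_j)$ in (6.2) gives
$$\beta_j\,\xi_j^Tq\ge(1-\eta)p(z_j)+\mu.$$
Since $p(z_j)\ge0$, we get $p(q)\ge\xi_j^Tq>0$. The hypotheses are positively homogeneous in $(z_j,q,h)$, so we may assume $p(q)=1$. Then
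$$\mu/\beta_j\le\xi_j^Tq\le1,\qquad\mu\le\beta_j,\qquad p(z_j)\le2\beta_j. \tag{6.4}$$

*Step 2: use of the threshold.* Condition (1.2) is equivalent to $\frac{1-\nu}\nu\cdot\frac{2-\sigma}\sigma\le1-\eta$. By (6.1),
$$-\xi_j^Tz_j\le p(-z_j)=2\|z_j\|_1-p(z_j)\le\frac{2-\sigma}\sigma\,p(z_j).$$
Hence $(1-\eta\beta_j)p(z_j)\ge(1-\eta)p(z_j)\ge-\frac{1-\nu}\nu\,\xi_j^Tz_j$. Inserting this in (6.2) gives
$$\Big(\frac1\nu-\beta_j\Big)\xi_j^Tz_j+\beta_j^2\,\xi_j^Tq\ge\beta_j\mu,$$
that is, $\xi_j^Tz_j+a_j\beta_j\,\xi_j^Tq\ge a_j\mu$. Dividing by $\xi_j^Tq\in(0,1]$, we obtain
$$\frac{\xi_j^Tz_j}{\xi_j^Tq}+a_j\ \ge\ a_j(1+\mu-\beta_j)\ \ge\ \frac{a_j\mu}{\beta_j}. \tag{6.5}$$
The last inequality is equivalent to $(1-\beta_j)(\beta_j-\mu)\ge0$.

*Step 3: occurrences of one step size.* Fix a value $t$ taken by the $\beta_j$. Suppose it occurs $n_t$ times, first at index $j_0$. Put $a=\nu t/(1-\nu t)$ and
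$$\Psi_j=\max\Big\{\frac{\xi^Tz_j}{\xi^Tq}\ :\ \xi\in\Xi,\ \xi^Tq\ge\frac\mu t\Big\}.$$
The maximum is over a compact set that does not depend on $j$. By (6.4), this set contains $\xi_j$ whenever $\beta_j\le t$. By (6.3),
$$\Psi_{j+1}=\Psi_j+a_j(\Psi_j+a_j). \tag{6.6}$$

We claim that $\Psi_j$ is increasing for $j\ge j_0$. If $\beta_j\le t$, then $\Psi_j+a_j>0$ by (6.5). If $\beta_j>t$, then $a_j>a$, so by induction $\Psi_j+a_j>\Psi_{j_0}+a>0$. This proves the claim.

Now let $U_j=\Psi_j+a$. By (6.5), $U_{j_0}\ge a\mu/t$. Each index $j<\ell-1$ with $\beta_j=t$ has $U_{j+1}=(1+a)U_j$, by (6.6). Since $\nu>\frac12$, we have $a\ge t/2$. So (6.4) shows that every index with $\beta_j=t$ satisfies
$$U_j\le\frac{t\,p(z_j)}\mu+a\le\frac{2t^2}\mu+a\le\frac{5at}\mu.$$
It follows that $(1+a)^{n_t-1}\le5(t/\mu)^2$. Using $\log(1+a)=-\log(1-\nu t)\ge t/2$, we conclude that
$$n_t\le1+\frac2t\log\frac{5t^2}{\mu^2}\le\frac{5+4\log(t/\mu)}t.$$

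*Step 4: summation.* List the distinct values $t$ in increasing order, indexed by $i=0,1,\dots$. By (6.4), the $i$th value has $t/\mu\ge\nu^{-i}$. The function $(5+4\log r)/r$ decreases for $r\ge1$, and $\nu\log(1/\nu)\le1-\nu$. Therefore
$$\mu\ell=\mu\sum_tn_t\le\sum_{i\ge0}\nu^i\Big(5+4i\log\frac1\nu\Big)=\frac5{1-\nu}+\frac{4\nu\log(1/\nu)}{(1-\nu)^2}\le\frac9{1-\nu}.\qquad∎$$

We now transfer this bound to the algorithm. Let $\tau$ and $w^*$ be as in Section 5. Let $K$ be the smallest nonnegative number such that
$$\tau u^TH^*u+\sum_{i=1}^m|u^T\nabla^2c^i(x^*)u|\le(1+K)\,\tau u^TW^*u\qquad\text{for all }u\in\operatorname{Null}(J^*). \tag{6.7}$$
It is finite by Lemma 5.2. The left side is the curvature expression in Maratos's condition and in the modified line search of [1]. We place no restriction on its size. Define
$$T=1+\Big\lfloor\frac{9K}{(1-\nu)(1-2\eta)}\Big\rfloor. \tag{6.8}$$

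**Lemma 6.2.** *Suppose (1.2) holds. There is $\bar\rho>0$ such that every sufficiently late block of $T$ consecutive iterations contains an index $k$ that is either undamped or satisfies*
$$\|d_{k+1}-(1-\alpha_k)d_k\|>\bar\rho\|d_k\|.$$

*Proof.* Suppose not. Then there are indices $k_l\to\infty$ such that, for $0\le j<T$, iteration $k=k_l+j$ is damped and
$$\|d_{k+1}-(1-\alpha_k)d_k\|\le\|d_k\|/l. \tag{6.9}$$
By Lemma 5.1(a) and (d), we may pass to a subsequence along which
$$\alpha_{k_l+j}=\nu\beta_j,\qquad\frac{c_{k_l+j}}{\|d_{k_l+j}\|^2}\to z_j,\qquad\frac{d_{k_l}}{\|d_{k_l}\|}\to u,$$
where $\beta_j$ does not depend on $l$. Below, $k=k_l+j$ and $l\to\infty$.

By (6.9), $d_k/\|d_k\|\to u$ for every $j$, and $\|d_{k+1}\|/\|d_k\|\to1-\nu\beta_j$. Since $J_kd_k=-c_k=O(\|d_k\|^2)$, we have $J^*u=0$. Set
$$q=\tfrac12\big(u^T\nabla^2c^i(x^*)u\big)_{i=1}^m,\qquad h=\tfrac\tau2u^TW^*u>0,\qquad p(z)=\|z\|_1-\tau{y^*}^Tz.$$
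Inequality (6.7) states that $p(q)\le Kh$.

Lemma 5.1(b) gives (6.1). By Taylor's theorem, uniformly for $\beta\in[0,1]$,
$$\frac{c(x_k+\beta d_k)}{\|d_k\|^2}\to(1-\beta)z_j+\beta^2q. \tag{6.10}$$
Taking $\beta=\nu\beta_j$ and dividing by $(1-\nu\beta_j)^2$ gives (6.3).

To verify (6.2), write $\phi=\tau\mathcal L(\cdot,y_{k+1})+p_k(c(\cdot))$. Since $\bar g_k+J_k^Ty_{k+1}=-\bar W_kd_k$,
$$\Theta_k(\beta)=-\tau\beta\,d_k^T\bar W_kd_k+\tfrac\tau2\beta^2d_k^TW(x_k,y_{k+1})d_k+p_k\big(c(x_k+\beta d_k)\big)-p_k(c_k)+O(\|d_k\|^3).$$
Assumption 4.2(iii), (6.10) and Lemma 5.1(b) now give
$$\frac{\Theta_k(\beta)}{\|d_k\|^2}\to(\beta^2-2\beta)h+p\big((1-\beta)z_j+\beta^2q\big)-p(z_j),\qquad\frac{\Delta l_k}{\|d_k\|^2}\to2h+p(z_j).$$
The step size $\beta_j$ was rejected, so Lemma 5.1(c) yields
$$p\big((1-\beta_j)z_j+\beta_j^2q\big)\ge(1-\eta\beta_j)p(z_j)+\beta_j(2-2\eta-\beta_j)h.$$
This implies (6.2) because $\beta_j\le1$. Lemma 6.1 with $\ell=T$ contradicts (6.8). ∎

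We can now prove the main result.

**Theorem 6.3.** *Let $\{w_k\}$ be generated by Algorithm 1 from any starting point, with $\nu\ge(2-\sigma)/(2-\eta\sigma)$. Suppose Assumptions 3.1, 4.1 and 4.2 hold. Then $w_k$ converges to a first-order stationary point $w^*$ at which the second-order sufficient conditions hold. With $T$ given by (6.8):*

(a) *If $\epsilon_{g_k}^{1/k}\to0$, then $\|w_k-w^*\|\to0$ R-superlinearly.*

(b) *If $\bar g_k=g_k$ for large $k$, then every sufficiently late block of $T$ consecutive iterations contains a unit step, and $\|w_{k+T}-w^*\|=o(\|w_k-w^*\|)$.*

(c) *If also $\bar H_k=H_k$ for large $k$, then $\|w_{k+T}-w^*\|=O(\|w_k-w^*\|^2)$. In particular, the R-order is at least $2^{1/T}$.*

*Proof.* Convergence was shown in Lemma 5.2. Take $k$ so large that Lemma 6.2 and (5.5) apply and $\rho_j\le\min\{1,\bar\rho/2\}$ for all $j\ge k$.

Let $j\in\{k,\dots,k+T-1\}$ be the index supplied by Lemma 6.2. Either $\alpha_j=1$, or (5.3) gives $\|d_j\|<2e_j/\bar\rho$. In both cases the first inequality of (5.5) yields $s_{j+1}\le\rho_js_j+Ce_j$. At the other indices $i$ of the block, $s_{i+1}\le s_i+e_i$. Hence
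$$s_{k+T}\le\Big(\max_{k\le i<k+T}\rho_i\Big)s_k+C\sum_{i=k}^{k+T-1}e_i. \tag{6.11}$$

(a) Fix $r\in(0,1)$. For large $k$, (6.11) gives $s_{k+T}\le\frac12r^Ts_k+\frac12r^{k+T}$, so $s_k/r^k$ is bounded. Thus $\|w_k-w^*\|\le\sum_{i\ge k}s_i=O(r^k)$, and Lemma 3.3(b) applies.

(b) Now $e_j=0$, so the alternative $\|d_j\|<2e_j/\bar\rho$ is impossible and $\alpha_j=1$. By (6.11), $s_{k+T}=o(s_k)$. The matrices in (4.1) and their inverses are bounded, and $\nabla^2\mathcal L(w^*)$ is nonsingular. Therefore $s_k$, $\|\nabla\mathcal L(w_k)\|$ and $\|w_k-w^*\|$ are within constant factors of one another for large $k$.

(c) We may take $\epsilon_{H_i}=0$. Then $\rho_i=Cs_i\le Cs_k$ for $i\ge k$, and (6.11) gives $s_{k+T}\le Cs_k^2$. ∎

**Remark 6.4.** Theorem 6.3 compares with [1, Theorem 6.5] as follows.

- **Hypotheses.** It uses neither a modified acceptance condition nor an error bound. It does restrict the user's parameters to $\eta<\frac12$, as is usual for Newton's method, and to $\nu\ge\nu_*$.
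- **Sampling.** For finite sums sampled as in [1], part (c) applies. For (1.3), Lemma 4.3 and part (a) give almost sure R-superlinear convergence.
- **Unit steps.** The proof in [1] also yields unit steps at all late iterations of the modified method. For the classical method this is false in general (Theorem 8.2). The next section recovers one-step rates.

## 7 One-Step Rates

The only way to fall back into rejections is to land very close to the feasible set. Definite constraint curvature prevents this. It can also be prevented by occasionally shortening the first trial step.

Let $\theta_k=\min\{s_k,(1-\nu)/2\}$. The *guarded variant* of Algorithm 1 replaces the first trial step size $1$ by $1-\theta_k$ whenever
$$\|c(x_k+d_k)\|_1<\tfrac14\theta_k\|c_k\|_1. \tag{7.1}$$
The later trials $\nu,\nu^2,\dots$, the direction and the test (4.3) are unchanged. The cost is at most one extra constraint evaluation per iteration.

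**Theorem 7.1.** *Suppose (1.2) and Assumptions 3.1, 4.1 and 4.2 hold.*

(a) *In Algorithm 1, suppose $\bar g_k=g_k$ for large $k$. Suppose also that no nonzero $u\in\mathbb R^n$ has $u^T\nabla^2c^i(x^*)u=0$ for all $i$. Then $\alpha_k=1$ for all large $k$, and $w_k\to w^*$ Q-superlinearly. The rate is Q-quadratic if $\bar H_k=H_k$ for large $k$.*

(b) *In the guarded variant, suppose all late iterations are exact. Then, with no condition on the constraint curvature, only finitely many iterations are damped and $w_k\to w^*$ Q-quadratically.*

*Proof.* (a) Unit steps occur infinitely often by Theorem 6.3(b). After a late unit step, Taylor's theorem and the curvature hypothesis give $\|c_{k+1}\|_1\ge\|d_k\|^2/C$, while (5.3) gives $\|d_{k+1}\|\le\rho_k\|d_k\|$. Since $\rho_k\to0$, we get $\|c_{k+1}\|_1\ge Z\|d_{k+1}\|^2$. By Lemma 5.1(d), the next step is again a unit step. The rates follow from $s_{k+1}\le\rho_ks_k$.

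(b) Lemmas 5.1 and 5.2 hold with the same proofs, because in an exact iteration the inequality in Assumption 4.2(ii) holds for all $\alpha$. Hence, for large $k$, $\theta_k=s_k\to0$, $\rho_k=Cs_k$ and $e_k=0$. Lemma 6.2 also remains valid. The only change is that a rejected value $1$ may become $1-\theta_k\to1$, and the limits in its proof are uniform in $\beta$. So there are infinitely many undamped iterations.

The derivative of $\alpha\mapsto c(x_k+\alpha d_k)$ on $[0,1]$ is $-c_k+O(\|d_k\|^2)$. After enlarging $Z$, we therefore have
$$\big\|c(x_k+(1-\theta_k)d_k)-c(x_k+d_k)-\theta_kc_k\big\|_1\le\tfrac12Z\theta_k\|d_k\|^2. \tag{7.2}$$
Call $k$ *safe* if $\|c_k\|_1\ge Z\|d_k\|^2$. A late safe iteration is undamped, by Lemma 5.1(d).

We claim that a late safe iteration is followed by another. If (7.1) fails, then $\|c_{k+1}\|_1\ge\frac14\theta_k\|c_k\|_1$ directly. If (7.1) holds, the same bound follows from (7.2). Also, (5.3) gives $\|d_{k+1}\|\le(\theta_k+\rho_k)\|d_k\|\le Cs_k\|d_k\|$. Once $4C^2s_k\le1$,
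$$\|c_{k+1}\|_1\ge\tfrac14s_kZ\|d_k\|^2\ge Z\|d_{k+1}\|^2,$$
which proves the claim.

Suppose that infinitely many iterations are damped. By the claim, no late iteration is safe. There are infinitely many $k$ such that $k$ is damped and $k+1$ is not. Along these $k$, apply the limiting argument of Lemma 6.2 to blocks of length one. We obtain a subsequence with $d_k/\|d_k\|\to u$, and the associated vector $q$ is nonzero by Lemma 6.1.

By (5.3), $d_{k+1}/\|d_{k+1}\|\to u$. Since $k+1$ is not safe and $\alpha_{k+1}\to1$, Taylor's theorem gives $c_{k+2}/\|d_{k+1}\|^2\to q$. But (5.3) also gives $\|d_{k+2}\|=o(\|d_{k+1}\|)$. Thus $k+2$ is eventually safe, a contradiction.

Hence $\alpha_k\ge1-\theta_k$ for all large $k$, and (5.5) gives $s_{k+1}\le(\theta_k+\rho_k)s_k\le Cs_k^2$. As before, $s_k$ is within constant factors of $\|w_k-w^*\|$. ∎

**Remark 7.2.** The curvature hypothesis in (a) holds whenever some linear combination of the constraint Hessians is definite. This includes every problem with a sphere or ellipsoid constraint, and in particular Maratos's example [1, (2.4)].

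## 8 Sharpness of the Results

In this section all iterations are exact. Write $x=(u,v)\in\mathbb R^2$ and $\tau=\tau_{-1}$. For $h>0$ and $0\le\gamma\le1-\sigma$, consider
$$c(x)=v+u^2,\qquad f(x)=\frac{hu^2+\gamma\,c(x)}\tau,\qquad y_0=-\frac\gamma\tau. \tag{8.1}$$
The solution is $x^*=0$ with $y^*=y_0$.

Since $\mathcal L(\cdot,y_0)=hu^2/\tau$, system (4.1) gives $\delta_k=0$, and the first component of $d_k$ is $-u_k$. Moreover, $\tau D_k=-\gamma c_k\le(1-\sigma)|c_k|$, so the merit parameter never changes. Assumptions 3.1 and 4.1 hold along every bounded run, and $K=(1+\gamma)/h$.

With $p(z)=|z|+\gamma z$, we have the exact identities
$$\phi=hu^2+p(c),\qquad\Delta l_k=2hu_k^2+p(c_k),\qquad c(x_k+\alpha d_k)=(1-\alpha)c_k+\alpha^2u_k^2.$$
For $u_k\ne0$, put $z_k=c_k/u_k^2$. The Armijo condition becomes
$$p\big((1-\alpha)z_k+\alpha^2\big)\le(1-\eta\alpha)p(z_k)+\alpha(2-2\eta-\alpha)h, \tag{8.2}$$
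and a damped step updates $z_k$ by (2.1) with $q=1$.

**Theorem 8.1.** *Let $\nu<\nu_*$. There is a problem of the form (8.1), with starting points arbitrarily close to $w^*$, on which Algorithm 1 takes $\alpha_k=\nu$ for all $k$ and*
$$\frac{\|w_{k+1}-w^*\|}{\|w_k-w^*\|}\to1-\nu.$$

*Proof.* Take $\gamma=1-\sigma$ and any $u_0\ne0$, and choose $v_0$ so that $z_0=-\nu/(1-\nu)$. For $\alpha=1$, (8.2) reads
$$2-\sigma\le(1-\eta)\frac{\sigma\nu}{1-\nu}+(1-2\eta)h.$$
Since $\nu<\nu_*$, this fails for small $h$. For $\alpha=\nu$, the left side of (8.2) equals $(1-\nu)^2p(z_0)$, so the step is accepted. By (2.1), $z_1=z_0$. Induction gives $u_k=(1-\nu)^ku_0$ and $v_k=(z_0-1)u_k^2$. ∎

Above the threshold, the multistep form of Theorem 6.3 is necessary.

**Theorem 8.2.** *Let $\nu\ge\nu_*$. For all but countably many $K\ge6$, there is a $C^3$ problem and a convergent run of Algorithm 1 with the following properties. Assumptions 3.1 and 4.1 hold, and the curvature ratio in (6.7) is $K$. Blocks of more than $K/42$ consecutive damped iterations occur infinitely often, and the R-order is at most $6^{42/K}$.*

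*Proof.* See Appendix A. ∎

For fixed parameters satisfying (1.2), Theorems 6.3(c) and 8.2 show that the worst-case R-order over runs with curvature ratio at most $K$ is $1+\Theta(1/K)$ as $K\to\infty$.

## 9 Final Remarks

Whether the Maratos effect can destroy R-superlinear convergence of classical line search SQP is decided by one inequality among the parameters of the method. It can do so for $\nu<\nu_*$, which includes the value $\nu=\frac12$ used in the experiments of [1]. For $\nu\ge\nu_*$, it causes only delays of bounded length. These delays can be long when the constraints are strongly curved or the merit parameter is small, so the established remedies may still save work in practice.

Two questions remain open. The linearly convergent run in Theorem 8.1 is unstable, and we have not shown that such runs are exceptional in general when $\nu<\nu_*$. We also have not treated inequality constraints.

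## Appendix A: Proof of Theorem 8.2

We construct one long cycle for (8.1) and then perturb the objective so that the cycle repeats at ever smaller scales.

*One cycle.* Take $\gamma=0$ and $h=1/K\le\frac16$, and start at $(1,-1)$. Then $z_0=0$, and damped steps keep $z_k\ge0$. By (8.2), $\alpha_k\le z_k+2h$. As long as $z_k\le h$, this gives $\alpha_k\le3h\le\frac12$. The number $a$ in (2.1) is then at most $6h$, so $z_{k+1}\le z_k+42h^2$. The run therefore begins with more than $K/42$ damped iterations.

By Lemma 6.1, a unit step is eventually accepted, say at $A=(u_A,v_A)$. It leads to $B=(0,u_A^2)$. The unit step from $B$ reaches the origin and satisfies the Armijo condition strictly. Let $P>K/42$ be the total number of iterations in this cycle.

The values of $z$ reachable from $0$ under (2.1), with step sizes that are powers of $\nu$, form a countable set independent of $h$. For given $z$ and $\alpha$, equality in (8.2) determines $h$. So, for all but countably many $K$, no Armijo test in the cycle holds with equality. Fix such a $K$.

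*Restarting the cycle.* Choose a smooth function $\psi$ with compact support not containing the origin. Let it equal $1$ near $A$ and $B$, and $0$ near the earlier iterates. Replace $\tau f$ by $hu^2-2h\varepsilon u\,\psi(u,v)$.

Near $A$ and $B$, this function is $h(u-\varepsilon)^2$ up to a constant. There, (4.1) gives $\delta_k=0$ and $D_k=0$, and the first component of $d_k$ is $\varepsilon-u_k$. For all small $\varepsilon>0$, every Armijo test keeps its outcome by continuity. The step from $A$ now ends near $B$, at a point with $u=\varepsilon$. The next step has first component zero, so it ends at the feasible point $(\varepsilon,-\varepsilon^2)$.

*Infinitely many cycles.* The substitution $(u,v)\mapsto(tu,t^2v)$ multiplies both $c$ and $hu^2$ by $t^2$. Algorithm 1 is invariant under invertible linear changes of variables and under multiplication of $f$ and $c$ by a common positive constant. Let $t_0>0$ be small, put $t_{l+1}=t_l^6$, and define
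$$\tau f(u,v)=hu^2-2h\sum_{l\ge0}t_l^6\,u\,\psi\big(u/t_l,\,v/t_l^2\big).$$
The $l$th term has $C^3$ norm $O(t_l)$, so $f\in C^3$. Each term vanishes near the origin, so the derivatives at the origin, and hence $K$, are unchanged. After rescaling, the $l$th term is the perturbation above with $\varepsilon=t_l^5$.

The support of the $l$th term and all points evaluated in the $l$th rescaled cycle, except its end point, lie in a shell
$$t_l/C\le|u|+|v|^{1/2}\le Ct_l.$$
These shells are disjoint for small $t_0$. The end point is the starting point of the next cycle, and all terms vanish near it. Thus the cycles do not interfere, and the run from $(t_0,-t_0^2)$ satisfies $x_{lP}=(t_l,-t_l^2)$ for every $l$.

The run converges to the origin, and $W_k=\operatorname{diag}(2h/\tau,0)$ at every iterate. Hence Assumptions 3.1 and 4.1 hold. Each cycle begins with more than $K/42$ damped iterations. Finally, $\|w_{lP}-w^*\|\ge t_l=t_0^{6^l}$, so the R-order is at most $6^{1/P}\le6^{42/K}$. ∎
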